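# A Note on Optimal Reductions from Multiple-Instance Learning to Learning with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Kalai (1998) learn from bags of $r$ independent instances to error $\epsilon$ using a single-instance learner that reaches error $\epsilon/r$ under one-sided noise of rate up to $1-\epsilon/2$. We show that the demands on this learner need not depend on $\epsilon$. Error $\alpha<1/2$ at one noise rate $\eta$ suffices whenever $(r-1)\alpha\le(1-\alpha)\eta$. This threshold is sharp for black-box reductions, and we find the exact optimal error beyond it. We also turn any noise-tolerant learner with sample size $\tilde O(M/\alpha^k)$ into one that uses $\tilde O(Mr^{k-1}/\epsilon)$ bags, in place of at least $M(r/\epsilon)^k$. This is optimal for black-box reductions up to logarithmic factors. In particular, every Statistical-Query learnable class is efficiently learnable from a number of bags nearly linear in $r/\epsilon$.

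**Keywords:** Multiple-instance examples, classification noise, boosting, statistical queries

## 1. Introduction and Definitions

A learner in the multiple-instance setting of Dietterich et al. (1997) is not given labels for individual points. It receives $r$-tuples of points, called *bags*, and is told only whether each bag contains a positive point. Its task is to label future bags.

Formally, a concept $c$ over an instance space $X$ labels bags by

$$c_{multi}(x_1,\ldots,x_r)=c(x_1)\vee\cdots\vee c(x_r).$$

We work in the model of Long and Tan (1996), where the instances of a bag are independent.

*Definition 1.* An algorithm *learns $C$ from $r$-bags to error $\epsilon$* if the following holds for every $c\in C$ and every distribution $D$ over $X$. Given bags drawn from $D^r$ and labeled by $c_{multi}$, it outputs with probability at least $1-\delta$ a hypothesis whose error over $D^r$ is at most $\epsilon$.

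Under *1-sided noise of rate $\eta$*, a positive instance always receives label 1, and a negative instance receives label 1 independently with probability $\eta$. Blum and Kalai (1998) proved that a class efficiently learnable with such noise is efficiently learnable from bags. They keep one instance per bag and run the noise-tolerant learner at error $\epsilon/r$, with a noise rate that may reach $1-\epsilon/2$. They also reduce to the Statistical Query model of Kearns (1998), obtaining for rectangles a number of bags that grows as $r/\epsilon^2$. To our knowledge these remain the best general reductions in this model.

Later work has treated bags with dependent instances, where even rectangles are as hard as DNF formulas (Auer et al., 1997). Sabato and Tishby (2012) give a boosting reduction for that case. Their single-instance oracle must cope with arbitrary weighted samples, and not just random noise. Makhija and Saket (2024) show limits on boosting weak classifiers of arbitrary bags. The work closest in technique to ours is that of Kalai and Servedio (2005), who prove that black-box boosting from noisy single examples can approach the noise rate but cannot pass it.

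In this note we show that bags allow more than the noisy examples extracted from them. Section 2 learns to arbitrary accuracy from a learner with fixed error and fixed noise tolerance. Section 3 makes the number of bags nearly linear in $1/\epsilon$, whatever the polynomial dependence of the underlying learner on its accuracy. Section 4 proves both results optimal among black-box reductions, and Section 5 treats Statistical-Query classes.

We assume $r\ge2$, since $r=1$ is ordinary PAC learning. Boolean functions are identified with sets. A bag *meets* a set if one of its instances lies in the set, and otherwise *avoids* it. The notation $\tilde O$ hides factors polylogarithmic in the parameters, including $1/\delta$.

## 2. A reduction to weak learning with noise

Let $0<\alpha<1/2$ and $0<\eta<1$. An *$(\alpha,\eta)$-learner* for $C$ takes $m$ examples with 1-sided noise of rate $\eta$. For every target in $C$ and every distribution, it returns with probability at least $2/3$ a hypothesis of error at most $\alpha$. Put

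$$\rho=\frac{\alpha}{\alpha+(1-\alpha)\eta},\qquad f(x)=1-(1-x)^r,$$

and let $\theta$ be the largest solution in $[0,1]$ of

$$\theta=f(\rho\theta).$$

Equivalently, $\theta$ is the survival probability of a branching process with $\mathrm{Binomial}(r,\rho)$ offspring.

**THEOREM 1** *Given an $(\alpha,\eta)$-learner $A$ for $C$ with sample size $m$, we can learn $C$ from $r$-bags to error $\min(\theta,1/2)+\epsilon$. Counting a call to $A$ or an evaluation of one of its hypotheses as one step, the time is polynomial in $m$, $r$, $1/\epsilon$, $1/(1-2\alpha)$ and $\log(1/\delta)$.*

**COROLLARY 1** *If $(r-1)\alpha\le(1-\alpha)\eta$, then an $(\alpha,\eta)$-learner suffices to learn $C$ from $r$-bags to every error $\epsilon$, within the same time bound. The same holds for a learner with error $\alpha$ under 2-sided noise of rate $\nu\in(0,1/2)$, taking $\eta=\nu/(1-\nu)$.*

The choice $\alpha=1/(2r)$, $\eta=1/2$ recovers the theorem of Blum and Kalai.

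**Proof (of Theorem 1 and Corollary 1):** We maintain a set $H$ of points believed to be positive, and discard the bags that meet it. At least a $1/r$ fraction of each surviving positive bag is truly positive, however small the remaining error. This keeps $A$ useful. To combine its hypotheses we use the split-and-merge method of Mansour and McAllester (2002) and Kalai and Servedio (2005), with a quadratic potential as in Kalai (2004).

*The fraction of true positives.* Define

$$\sigma(x)=\Big(\sum_{i=0}^{r-1}(1-x)^i\Big)^{-1},$$

so that $\sigma(x)=x/f(x)$ for $x>0$. If instances are positive with probability $x$, then the first instance of a positive bag is positive with probability $\sigma(x)$. We have $\sigma(0)=1/r$, $\sigma(1)=1$ and $\sigma'\ge1/r^2$.

The positive solutions of $\theta=f(\rho\theta)$ are the values $f(x)$ with $x>0$ and $\sigma(x)=\rho$. Hence $\theta=0$ exactly when $\rho\le1/r$. Also $\sigma(\rho\theta)\ge\rho$, with equality if $\theta>0$. Since $f'\le r$,

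$$f(\pi)\ge\theta+\frac\epsilon4\quad\Longrightarrow\quad \pi\ge\rho\theta+\frac{\epsilon}{4r}\ \text{ and }\ \sigma(\pi)\ge\rho+\frac{\epsilon}{4r^3}.\tag{1}$$

*Estimates.* Let $q$ be the probability of a negative bag. We estimate $q$ to within $\epsilon/4$, and output "all positive" if the estimate is below $3\epsilon/4$. So we may assume $q\ge\epsilon/2$. As Blum and Kalai observed, every set $S$ satisfies

$$D(S\setminus c)=q^{1/r}\Pr[x_1\in S\mid\text{the bag is negative}].$$

Thus $D(S)$, $D(S\setminus c)$ and $D(S\cap c)$ can be estimated to any inverse-polynomial accuracy. So can their ratios, when the denominator is at least inverse polynomial. Write $u(S)=D(S\cap c)/D(S)$.

Every step below uses fresh bags. There are polynomially many steps, and the cost of each is logarithmic in its inverse failure probability. By a union bound we may assume that all succeed.

*The algorithm.* Set

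$$\zeta=\frac{\epsilon}{12r},\qquad g=\frac{\epsilon}{16r^3},\qquad \gamma=\min\Big(\frac g2,\,1-2\alpha\Big),$$

$$w=\frac{g\epsilon^2}{32r},\qquad \Gamma=\frac{w\zeta^2\gamma^2}{4},\qquad J=\big\lceil\sqrt{10/\Gamma}\,\big\rceil .$$

We keep a partition of $X$ into at most $2J$ cells, starting with a single cell. Its potential is $\Phi=\sum_S D(S)u(S)^2\in[0,1]$. Each round consists of four steps.

*Step 1: choose $H$.* Estimate the mass of each cell to within $w/(8J)$, and call the cell *heavy* if the estimate is at least $w/(4J)$. Each heavy cell has mass at least $w/(8J)$, and the other cells have total mass at most $w$.

Estimate $u(S)$ to within $\zeta$ for each heavy cell. Let $H$ be the union of those with estimate at least $1-2\zeta$. Then $D(H\setminus c)\le3\zeta$, and heavy cells outside $H$ have $u(S)\le1-\zeta$. Since $3r\zeta=\epsilon/4$, a random bag satisfies

$$\Pr[\text{negative and meets }H]\le\epsilon/4,\qquad \Pr[\text{negative and avoids }H]\ge\epsilon/4.\tag{2}$$

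In particular $D(X\setminus H)\ge\epsilon/4$.

*Step 2: test.* Let $\pi=u(X\setminus H)$. Conditioned on avoiding $H$, the instances of a bag remain independent, so the bag is positive with probability $f(\pi)$. Compute an estimate $\hat P$ of this probability to within $\epsilon/8$.

If $\hat P\le\theta+\epsilon/2$, we halt. Our hypothesis predicts 1 on bags that meet $H$, and on other bags predicts 1 exactly if $\hat P>1/2$. By (2), its error is at most

$$\epsilon/4+\min(\hat P,1-\hat P)+\epsilon/8\le\min(\theta,1/2)+\epsilon .$$

Otherwise $f(\pi)\ge\theta+\epsilon/4$, and (1) gives $\pi\ge3\zeta$ and $\sigma(\pi)\ge\rho+4g$. Both conclusions still hold if $\theta$ is only computed to within $\epsilon/8$.

*Step 3: split.* Call a cell *good* if it is heavy, lies outside $H$, and has $u(S)\ge(1-g)\pi$. Good cells satisfy $\zeta\le u(S)\le1-\zeta$. The positive mass outside $H$ is $\pi D(X\setminus H)\ge\epsilon^2/(16r)$. Cells with $u(S)<(1-g)\pi$ hold at most a $1-g$ fraction of it, so the other cells outside $H$ have mass at least $2w$. Hence the good cells have total mass at least $w$.

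Fix a good cell $S$, and let $D_S^+$ and $D_S^-$ denote $D$ conditioned on $S\cap c$ and on $S\setminus c$. For $y\in\{0,1\}$, *source $y$* waits for a bag with label $y$ that avoids $H$ and has $x_1\in S$, and returns $x_1$. By (2), each source accepts a bag with probability at least $(\epsilon/4)\zeta w/(8J)$.

Source 0 has distribution $D_S^-$. Source 1 is a mixture of $D_S^+$ and $D_S^-$ with weight $\psi(u(S))$ on the former, where

$$\psi(u)=\frac{u}{u+(1-u)\big(1-(1-\pi)^{r-1}\big)}.$$

The function $\psi$ is increasing, $\psi(u)/u$ is nonincreasing, and $\psi(\pi)=\sigma(\pi)$. Therefore

$$\psi(u(S))\ge(1-g)\sigma(\pi)\ge\rho+3g .$$

The denominator of $\psi(u(S))$ is at least $\zeta$, so we can compute an estimate $\hat\psi$ of $\psi(u(S))$ to within $\min(g,1/(6m))$.

Let $\beta=\min((1+g)\alpha,1/2)$ and $\ell=\beta+(1-\beta)\eta$. Then $\beta/\ell\le(1+g)\rho\le\hat\psi$, so $\mu=\beta/\hat\psi$ is at most $\ell$. Generate each example for $A$ as follows:

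- with probability $\mu$, draw from source 1 and attach label 1;
- with probability $\ell-\mu$, draw from source 0 and attach label 1;
- with probability $1-\ell$, draw from source 0 and attach label 0.

Compare this with an example from $\beta D_S^++(1-\beta)D_S^-$ with 1-sided noise of rate $\eta$. The total variation distance is $|\mu\psi(u(S))-\beta|\le1/(6m)$. So with probability at least $2/3-1/6=1/2$, the learner returns a hypothesis $h$ of error at most $\alpha$ on that mixture. Because $\beta\le1/2$, such an $h$ has advantage

$$a(h):=D_S^+(h)-D_S^-(h)\ge1-\alpha/\beta\ge\gamma .$$

We repeat this logarithmically many times, estimate each advantage to within $\gamma/4$, and keep the best hypothesis. It satisfies $a(h)\ge\gamma/2$.

Now split $S$ into $S\cap h$ and $S\setminus h$. Conditioned on $S$, the covariance of $c$ and $h$ is $u(S)(1-u(S))a(h)\ge\zeta\gamma/4$. The split therefore raises $\Phi$ by

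$$D(S)\,\frac{\mathrm{Cov}_S(c,h)^2}{\mathrm{Var}_S(h)}\ \ge\ D(S)\,\frac{\zeta^2\gamma^2}{4}.$$

We need not know which cells are good. We try the procedure on every heavy cell outside $H$, and abandon the attempt if an operation is undefined or the time bound for a good cell is exceeded. No split lowers $\Phi$, so the total gain is at least $\Gamma$.

*Step 4: merge.* There are now at most $4J$ pieces. By rounding an estimate, assign each piece a value $v(S)\in\{0,1/J,\ldots,1\}$ such that $|u(S)-v(S)|\le1/J$ whenever $D(S)\ge J^{-3}$. Merge pieces with equal values, leaving at most $J+1$ cells. The loss in $\Phi$ is the weighted variance of $u$ within the merged cells, which is at most

$$\sum_S D(S)\big(u(S)-v(S)\big)^2\le J^{-2}+4J\cdot J^{-3}\le\Gamma/2 .$$

Each complete round thus raises $\Phi$ by at least $\Gamma/2$, so there are at most $2/\Gamma$ of them. Finding the cell of a point takes at most one hypothesis evaluation per round. This proves the theorem.

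The condition in Corollary 1 says that $\rho\le1/r$, which gives $\theta=0$. For 2-sided noise we use Blum and Kalai's conversion: changing each label 1 to 0 with probability $\nu$ turns 1-sided noise of rate $\nu/(1-\nu)$ into 2-sided noise of rate $\nu$. ∎

The dependence on $r$ can be abrupt. A $(0.45,0.9)$-learner gives arbitrarily small error on pairs. On triples it has $\theta>1/2$, and Section 4 shows that no black-box use of it can guarantee a constant error below $1/2$.

## 3. A reduction that uses fewer bags

Suppose now that the learner can reach any accuracy, and that we wish to use few bags. Say that $A$ has *cost $(M,k)$* if it learns $C$ to error $\alpha$, with probability $1-\delta$, from $\tilde O(M/\alpha^k)$ examples with 1-sided noise of any unknown rate in $[0,1/2]$. Here $k\ge1$ is a constant, and $M\ge1$ carries the dependence on the class.

**THEOREM 2** *Given a learner of cost $(M,k)$, we can learn $C$ from $r$-bags to error $\epsilon$ using $\tilde O(Mr^{k-1}/\epsilon)$ bags and $O(\log^2(2/\epsilon))$ calls. The hypothesis has the form $H_{multi}$. If the learner runs in polynomial time, so does the reduction.*

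**Proof:** We cover the positive bags greedily. Each set in the cover is an intersection of hypotheses, as in the cascades of Viola and Jones (2001). Let

$$R=\lceil\log_2(4/\epsilon)\rceil,\qquad \epsilon'=\epsilon/(2R),\qquad T=\lceil\log_2(1/\epsilon')\rceil .$$

To *test a probability at level $x$* means to answer "small" only if it is at most $x$, and "large" only if it exceeds $x/2$. By Chernoff bounds this takes $\tilde O(1/x)$ bags. All tests and calls use fresh bags, and each is allowed failure probability a sufficiently small constant times $\delta/(RT)$.

Start with $H=\emptyset$ and run at most $R$ stages. For the current $H$, put

$$P=\Pr[\text{positive and avoids }H],\qquad Q=\Pr[\text{negative and avoids }H].$$

A stage first tests both at level $\epsilon/2$. If $P$ is small we output $H_{multi}$, and if $Q$ is small we output $X_{multi}$.

Otherwise $P,Q>\epsilon/4$. Let $D^+$ and $D^-$ be $D$ conditioned on the positive and on the negative points outside $H$. Given that a bag avoids $H$, and given the true labels of its instances, those instances are independent draws from $D^+$ or $D^-$. We will find a set $G$ with

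$$D^+(G)\ge\tfrac12,\qquad F(G):=\Pr[\text{negative, avoids }H,\text{ and meets }G]\le\epsilon',\tag{3}$$

and replace $H$ by $H\cup G$. After $R$ stages we output $H_{multi}$.

Let us check that (3) suffices. The first true positive of a positive bag avoiding $H$ lies in $G$ with probability at least $1/2$. So each stage at least halves $P$, and after $R$ stages $P\le\epsilon/4$. The probability that a bag is negative and meets $H$ never exceeds $R\epsilon'=\epsilon/2$. Each of the possible outputs therefore has error at most $\epsilon$.

*The first call.* Let $m$ be the sample size of $A$ for error $1/(8r)$ and failure probability $\delta'$. Put $b=\lceil m/(2r)\rceil$ and $s=br$. We regard $A$ as taking $2s$ examples and ignoring the surplus. Collect $b$ positive and $b$ negative bags that avoid $H$. Give each instance the label of its bag, shuffle the $2s$ examples, and let $G_1$ be the output of $A$ on them.

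These examples are not independent, and we deal with this by the method of types. Condition on the number $i$ of true positives, noting that $i\ge b$. The sample is then a random ordering of independent examples of three kinds: $i$ from $D^+$ with label 1, $s-i$ from $D^-$ with label 1, and $s$ from $D^-$ with label 0.

Compare it with $2s$ independent examples from

$$D'=\frac{i}{2s}D^++\Big(1-\frac{i}{2s}\Big)D^-$$

with 1-sided noise of rate $(s-i)/(2s-i)\le1/2$. The expected counts of the three kinds are $(i,s-i,s)$, and conditioned on these counts the independent sample has the same distribution as ours. A multinomial distribution with an integer mean vector has its mode at the mean (Cover and Thomas, 2006, Section 11.1). There are at most $(2s+1)^2$ count vectors, so the conditioning event has probability at least $(2s+1)^{-2}$.

It follows that $G_1$ has error at most $1/(8r)$ over $D'$, except with probability $(2s+1)^2\delta'$. Since $s$ grows only polylogarithmically in $1/\delta'$, it suffices to take $\delta'$ inverse polynomial in $M$, $r$, $1/\epsilon$ and $1/\delta$. The weights of $D^+$ and $D^-$ in $D'$ are at least $1/(2r)$ and $1/2$, so

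$$D^+(G_1)\ge\frac34,\qquad D^-(G_1)\le\frac1{4r}.$$

This call uses $\tilde O(b/\epsilon)=\tilde O(Mr^{k-1}/\epsilon)$ bags.

*Later calls.* We construct $G_1\supseteq G_2\supseteq\cdots$, with $j\le T$ throughout, so that

$$D^+(G_j)\ge\frac34-\frac{j-1}{4T},\qquad D^-(G_j)\le\frac{2^{-(j+1)}}{r}.\tag{4}$$

Given $G_j$, test $F(G_j)$ at level $\epsilon'$. If it is small, then $G=G_j$ satisfies (3). This happens by step $T$, because $F(G_T)\le rD^-(G_T)\le\epsilon'/2$.

If it is large, generate independent examples as follows. Toss a fair coin $y$, and wait for a bag with label $y$ that avoids $H$ and meets $G_j$. Return its first instance in $G_j$, labeled $y$. The expected wait is $O(1/\epsilon')$ for either value of $y$.

By (4), a positive bag avoiding $H$ has, with probability at least $\frac12\cdot\frac34$, a positive instance in $G_j$ and no negative instance in $G_j$. Our examples therefore come from a mixture of $D^+$ and $D^-$, each conditioned on $G_j$, with weights at least $3/16$ and $1/2$ respectively. They have 1-sided noise of rate at most $1/2$.

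Run $A$ on these examples with error $1/(32T)$. Its hypothesis $h$ rejects at most a $1/(6T)$ fraction of the positives in $G_j$, and accepts at most half of the negatives. So $G_{j+1}=G_j\cap h$ satisfies (4). This call uses $\tilde O(MT^k/\epsilon')=\tilde O(M/\epsilon)$ bags. There are at most $RT$ calls in all, which gives the stated bounds. ∎

This proof uses independence only after conditioning on the true labels. Theorem 2 therefore also holds when the label vector $(c(x_1),\ldots,c(x_r))$ has an arbitrary distribution, provided that, given this vector, the instances are drawn independently from one fixed positive and one fixed negative distribution.

## 4. Limits of black-box reductions

A *black-box reduction* is not told the class $C$. It draws at most some finite number $B$ of bags, and may call the learner $A$ on any labeled samples it chooses. It sees the returned hypotheses in full, and its computation is unlimited. Both reductions above are of this kind, as is Blum and Kalai's reduction to noise. The next theorem concerns such reductions and does not assert hardness of any explicit class.

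**THEOREM 3** *Let $X=[0,1]$.*

*(a) Fix $r,\alpha,\eta$ and $\epsilon>0$, and let $n$ be sufficiently large. For every black-box reduction making at most $2^n$ calls, there are a class, a target, a distribution and an $(\alpha,\eta)$-learner with sample size $2n^3$ on which the reduction has error at least $\min(\theta,1/2)-\epsilon$ with probability at least $3/4$.*

*(b) Fix $k\ge1$, let $M$ be sufficiently large, and let $r\ge2$ and $\epsilon\le1/4$. For every black-box reduction making at most $e^{M/300}$ calls and drawing $B\le M(r/4)^{k-1}/(160\epsilon)$ bags, there are a class, a target, a distribution and a learner of cost $(M,k)$ on which the reduction has error greater than $\epsilon$ with probability at least $3/4$.*

**Proof:** As in the boosting lower bounds of Freund (1995) and Kalai and Servedio (2005), we use a learner that knows the target but helps only when it must. The class is $\{c\}$.

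*The learner.* Its parameters are $\alpha$, $\eta$, a number $\lambda\in(0,1/6]$, and positive integers $s,t$. It divides $2s$ examples into two halves. Let $h_0$ be the set of points that occur at least $t$ times in the first half, always with label 1. Let $L$ list the examples of the second half that have label 1 and lie outside $h_0$. Let $K$ be the number of entries of $L$ that lie in $c$. Call the sample *revealing* if

1. $K\ge\max\big((1-\lambda)\alpha s,\ (1-2\lambda)\rho|L|\big)$, and
2. no point of $c$ occurs more than $3t$ times in $L$.

The learner returns $c$ on a revealing sample, and $h_0$ otherwise. We claim that, for every distribution and every noise rate at most $\eta$, its error exceeds $\alpha$ with probability at most

$$s\eta^t+2se^{-3t/8}+2e^{-\lambda^2\alpha s/3}.\tag{5}$$

The first term bounds the probability that $h_0$ contains a negative point.

The second term bounds the probability that condition 2 fails. A violating point occurs $j>3t$ times in all, and fewer than $j/4$ times in the first half. Given the multiset of instances, this has probability at most $e^{-j/8}$ for each point, by Hoeffding's inequality for sampling without replacement.

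For the third term, suppose $h_0\subseteq c$. If $D(c\setminus h_0)\le\alpha$, then either output is acceptable. Otherwise, given the first half, $K$ is binomial with mean at least $\alpha s$, and $|L|-K$ is binomial with mean at most $(1-\alpha)\eta s\le\alpha s/\rho$. By Chernoff bounds, except with probability $2e^{-\lambda^2\alpha s/3}$,

$$K\ge(1-\lambda)\alpha s,\qquad |L|-K\le(1-\alpha)\eta s+\lambda\alpha s/\rho .$$

Then $K/|L|\ge\rho(1-\lambda)/(1+\lambda)\ge(1-2\lambda)\rho$, so condition 1 holds. This proves (5).

*The target.* Choose $N$ independent uniform points of $[0,1]$, and let $D$ be uniform on them. Put each of them in $c$ independently with probability $\pi$, where $f(\pi)\le1/2$. All other points are negative. Below, $o(1)$ refers to $N\to\infty$ with everything else fixed.

Consider the *ideal run* of the reduction, in which every call is answered by its $h_0$. These answers do not depend on $c$. The real run equals the ideal run unless some call of the ideal run is revealing.

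We may assume that all bags are drawn at the start. With probability $1-o(1)$ their instances are distinct. Condition on this, on the labeled bags, and on the reduction's coins. The calls and the output of the ideal run are now fixed. Almost surely, the calls contain no support point that was not seen in a bag.

The labels of the unseen points remain independent, and a fresh bag consists of distinct unseen points with probability $1-o(1)$. So the output has expected error at least $f(\pi)-o(1)$. Fix also the support and the true labels of the seen points, which does not affect this bound. Changing one remaining label changes the error by at most $r/N$, so the Efron–Stein inequality bounds its variance by $r^2/N$. Thus the ideal run has error at least $f(\pi)-o(1)$ with probability $1-o(1)$.

*Revealing calls are rare.* Write $\sigma=\sigma(\pi)$, and fix a call whose parameters satisfy $\sigma\le(1-3\lambda)\rho$. A nonempty set $I$ of instances from one positive bag lies in $c$ with probability $\pi^{|I|}/f(\pi)\le\sigma^{|I|}$. Different bags are independent, and all other points of the call are negative. Hence $\Pr[I\subseteq c]\le\sigma^{|I|}$ for every set $I$ of points in the call.

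Let $\omega(x)$ be the multiplicity of $x$ in $L$, truncated at $3t$, and let $Y=\sum_x\omega(x)c(x)$. For $z>0$, the product

$$e^{zY}=\prod_x\big(1+(e^{z\omega(x)}-1)c(x)\big)$$

expands with nonnegative coefficients. Its expectation is therefore at most what it would be if the $c(x)$ were independent with mean $\sigma$. So the upper Chernoff bound applies to $Y$, as in Panconesi and Srinivasan (1997).

Let $y$ be the right side of condition 1. Then $\sigma\sum_x\omega(x)\le\sigma|L|\le(1-\lambda)y$, while a revealing call has $Y=K\ge y$. Therefore

$$\Pr[\text{the call is revealing}]\le e^{-\lambda^2y/(6t)}\le e^{-\lambda^2\alpha s/(8t)}.\tag{6}$$

*Part (a).* We may assume $\min(\theta,1/2)>\epsilon$. Choose $\pi$ with $f(\pi)=\min(\theta,1/2)-\epsilon/2$. Then $\sigma(\pi)<\sigma(\rho\theta)=\rho$, so we can fix $\lambda$ with $\sigma(\pi)\le(1-3\lambda)\rho$. Take $t=n$ and $s=n^3$. For large $n$, the bound (5) is below $1/3$, so we have an $(\alpha,\eta)$-learner. By (6), some call is revealing with probability at most $2^ne^{-\lambda^2\alpha n^2/8}$, which is below $1/10$ for large $n$.

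*Part (b).* Take $\eta=1/2$ and $\lambda=1/6$. When asked for error $\alpha$ and failure probability $\delta$, the learner uses

$$t=\big\lceil C_k\log\big(2M/(\alpha\delta)\big)\big\rceil,\qquad s=t\lceil M/\alpha^k\rceil .$$

For a large enough constant $C_k$, the bound (5) is at most $\delta$, so the learner has cost $(M,k)$. Choose $\pi$ with $f(\pi)=2\epsilon$. Since $(1-\pi)^r\ge1/2$, we have $\sigma\le2/r$.

A call with $\alpha\ge4/r$ satisfies $\sigma\le\alpha/2\le(1-3\lambda)\rho$. By (6) it is revealing with probability at most $e^{-M/288}$. Over all such calls, the total is below $1/10$ for large $M$.

A revealing call with $\alpha<4/r$ must contain at least

$$\frac{(5/6)\alpha s}{3t}\ge\frac M4\Big(\frac r4\Big)^{k-1}$$

distinct points of $c$, all taken from the bags. The expected number of positive instances in the bags is $Br\pi=2\epsilon Br\sigma\le4\epsilon B$. By Markov's inequality, there are that many with probability at most $1/10$.

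In both parts, taking $N$ large gives the claimed error with probability at least $3/4$ over the construction and the run. Averaging gives a fixed target and distribution. ∎

Part (a) also shows that Corollary 1 cannot be obtained by first boosting the learner and then applying Blum and Kalai's theorem. A learner with $1/(r+1)<\rho\le1/r$ suffices for $r$-bags. If an efficient black-box procedure could make it arbitrarily accurate at all noise rates, it would also suffice for $(r+1)$-bags, which part (a) rules out.

## 5. Statistical-Query classes

A statistical query consists of a function $\chi:X\times\{0,1\}\to[0,1]$ and a tolerance $\tau$. The answer is $\mathbb E_D[\chi(x,c(x))]$ to within $\tau$. Let $n$ denote the size parameter of the class. We use the following result of Aslam and Decatur (1998): a class that is efficiently learnable from statistical queries over all distributions is efficiently learnable to error $\alpha$ with $\mathrm{poly}(n,\log(1/\alpha))$ queries of tolerance $\alpha/\mathrm{poly}(n,\log(1/\alpha))$.

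**COROLLARY 2** *Every class efficiently learnable from statistical queries can be learned from $r$-bags to error $\epsilon$ in polynomial time, using $\tilde O(\mathrm{poly}(n)\,r/\epsilon)$ bags.*

**Proof:** By Theorem 2, it is enough to give an efficient learner of cost $(\mathrm{poly}(n),2)$. For examples $(x,y)$ with 1-sided noise of rate $\eta\le1/2$,

$$\mathbb E[\chi(x,c(x))]=\mathbb E[\chi(x,1)]+\frac{\mathbb E\big[(\chi(x,0)-\chi(x,1))(1-y)\big]}{1-\eta}.$$

Given a guess in $[0,1/2]$ that is within $\tau/16$ of $\eta$, estimating both expectations to within $\tau/4$ answers the query. This takes $\tilde O(1/\tau^2)$ examples.

Run the Aslam–Decatur learner with error $\alpha/6$ once for each guess on a grid of spacing $\tau/16$, enforcing its time and query bounds. Use a fresh block of examples for each successive query, shared among the runs. With high probability, the run with the nearest guess has error at most $\alpha/6$.

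To choose among the outputs, consider

$$Z(h)=\Pr[h(x)=0,\,y=1]+3\Pr[h(x)=1,\,y=0].$$

A direct calculation gives

$$Z(h)=\eta D(X\setminus c)+D(c\setminus h)+(3-4\eta)D(h\setminus c).$$

The first term does not depend on $h$, and the rest lies between the error of $h$ and three times that error. Estimate each $Z(h)$ to within $\alpha/4$ on a fresh sample and take the minimizer. Its error is at most $3(\alpha/6)+2(\alpha/4)=\alpha$. The total sample size is $\tilde O(\mathrm{poly}(n)/\alpha^2)$. ∎

Applied to the same query learner, Blum and Kalai's simulation gives $\tilde O(\mathrm{poly}(n)\,r/\epsilon^2)$ bags when combined with their sharper conversion from instance error to bag error. Corollary 2 saves a factor of $1/\epsilon$ for every such class. We have not tried to optimize the polynomial in $n$.
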